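# On the Critical Point of Portfolio Optimization under Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a coherent risk measure over $N$ assets, on a sample of $T$ days, is an unbounded problem when $N/T$ is too large. We determine how the optimal portfolio behaves at this transition, for centered Gaussian returns with arbitrary covariance between assets and with only a budget constraint. For every polyhedral risk measure, including expected shortfall, we find the exact law of the optimum at finite $N$ and $T$. For every coherent risk measure whose critical ratio stays away from zero, we deduce two universal laws. First, each sample has its own critical size $N_*$, and with high probability the true variance of the optimized portfolio exceeds the minimum by a factor $q_0\simeq N/(N_*-N)$ whenever $\log^2T\ll N_*-N\ll T$. Second, in the critical window $N/q_0$ is asymptotically a Gaussian variable cut off at zero, with vanishing relative error along the whole upper tail of $q_0$. In this window the mean of $\sqrt{q_0}$ grows as $N^{1/4}$, and the mean of $q_0$ is infinite.

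## I. Introduction

Coherent risk measures [1] are the standard alternative to the variance, and expected shortfall (ES) is the most widely used of them, in part because it can be optimized by linear programming [2]. On a finite sample this optimization may have no solution. Kondor, Pafka and Nagy [3] found that the failure sets in sharply, at a critical ratio of the number $N$ of assets to the length $T$ of the time series, and that the estimation error diverges there. Ciliberti, Kondor and Mézard [4] computed the critical line for Gaussian returns by the replica method. They also proposed a finite-size scaling form for the probability of feasibility, with an exponent $\alpha(\beta)$ that was known only at confidence level $\beta=1$.

This work left the critical point itself undescribed. The replica calculation takes $N\to\infty$ at a fixed distance from the transition, and the fluctuations from sample to sample have been studied by simulation [3, 5]. Kondor and Varga-Haszonits [6] showed that every coherent measure is unstable, and asked whether all of them behave alike near the transition. The exact law of the optimal portfolio is classical for the variance [7]. For spectral risk measures there is an asymptotic theory at fixed $N$ [8].

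Here we describe the critical point of all coherent risk measures at once. We assume centered Gaussian returns, allowing varying volatility and serial correlation, and impose only the budget constraint. Theorem 1 gives the law of the optimum at any $N$ and $T$ for polyhedral measures. Theorems 2 and 3 hold for any coherent measure with a nonvanishing critical ratio, under the bounds (4) below. Theorem 2 shows that the estimation error diverges in the same way in almost every sample, once $N$ is measured from that sample's own critical point. Theorem 3 gives the scaling function, which does not depend on the risk measure.

The closest rigorous results come from convex geometry. The location of a conic feasibility threshold is due to Amelunxen, Lotz, McCoy and Tromp [9], and its Gaussian profile to Goldstein, Nourdin and Peccati [10]. Our statement about the *probability* of feasibility is essentially a consequence of their work; what is new concerns the optimum. Gordon's comparison method [11] gives error laws that diverge at such thresholds, for instance in [12]. It resolves $N$ only to order $\sqrt T$, which is the whole width of the critical window. We sum over the faces of a polytope, as is customary for random projections [13], and we borrow the idea of a sample-dependent critical point from the physics of disordered systems [14].

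Section II sets up the problem and lists the known facts that we use. Section III derives the exact law. Section IV treats the critical region and specializes to ES, and Section V concludes. Two proofs are given in the appendices.

## II. The optimization problem

Consider a list of $T+1$ assets whose vector of returns on day $t$ is

$$
\mathbf x_t=s_t\sum_{t'=1}^T B_{tt'}\,\mathbf z_{t'},\qquad t=1,\dots,T. \tag{1}
$$

The $\mathbf z_{t'}$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The volatilities $s_t>0$ and the invertible matrix $B$ are deterministic. The model of [4] has $s_t=1$, $B=I$ and $\Sigma\propto I$.

A portfolio $\mathbf w$ in the first $N$ assets satisfies $\sum_i w_i=N$ and has loss vector $L=(-\mathbf w\cdot\mathbf x_t)_{t\le T}$. A coherent risk measure on the sample is a function

$$
\rho(L)=\max_{\pi\in\mathcal P}\pi\cdot L ,
$$

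where $\mathcal P$ is a fixed closed convex set of probability vectors [1]. It is *polyhedral* if $\mathcal P$ is a polytope. For ES at level $\beta$, the set $\mathcal P$ is defined by $\pi_t\le 1/((1-\beta)T)$.

The problem is *feasible* if $\rho(L)$ is bounded below as a function of $\mathbf w$. Adding assets cannot restore feasibility. Hence there is a random **critical size** $N_*$ such that the problem is feasible exactly when $N\le N_*$.

Let $\hat{\mathbf w}$ be the optimum and $\mathbf w^*$ the true minimum variance portfolio of the first $N$ assets. We study

$$
q_0=\frac{\hat{\mathbf w}^{\top}\Sigma\hat{\mathbf w}}{\mathbf w^{*\top}\Sigma\mathbf w^*},\qquad
\lambda=\frac{\min_{\mathbf w}\rho(L)}{\sqrt{\mathbf w^{*\top}\Sigma\mathbf w^*}} .
$$

Thus $\lambda$ is the in-sample risk, and $\sqrt{q_0}$ is the measure of estimation error used in [3, 5].

Put $d=N-1$ and $A=\operatorname{diag}(s)B$. Portfolios with zero budget are $\Sigma$-orthogonal to $\mathbf w^*$. Choose a $\Sigma$-orthonormal basis for them, adapted to the order of the assets. In units of $(\mathbf w^{*\top}\Sigma\mathbf w^*)^{1/2}$ the loss vector is then $A(\xi+G\theta)$, where $\theta\in\mathbb R^d$ and $(\xi,G)$ is a $T\times N$ standard Gaussian matrix. Adding an asset appends an independent column to $G$ and changes $\xi$. With $Q=A^\top\mathcal P$,

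$$
\lambda=\min_{\theta}\max_{p\in Q}\;p\cdot(\xi+G\theta),\qquad q_0=1+\tau^2, \tag{2}
$$

where $\tau$ is the norm of the optimal $\theta$. The set $Q$ lies in the hyperplane $o\cdot p=1$, where $o=A^{-1}\mathbf 1$.

Let $\mathcal C$ be the cone generated by $Q$, let $\Pi$ be the Euclidean projection onto $\mathcal C$, and let $g$ be a standard Gaussian vector in $\mathbb R^T$. Near the transition the risk measure will enter only through three numbers:

$$
\delta=\mathbb E\|\Pi g\|^2,\qquad \sigma^2=\operatorname{Var}\|\Pi g\|^2-2\delta,\qquad \mu=\frac{\mathbb E(o\cdot\Pi g)}{\sqrt\delta}. \tag{3}
$$

For another closed convex cone $\mathcal D$ we write $\Pi_{\mathcal D}$ and $\delta(\mathcal D)$. In the asymptotic results we assume that, for a fixed $K\ge1$,

$$
\|B\|,\ \|B^{-1}\|\le K,\qquad \frac1T\sum_t\big(s_t+s_t^{-2}\big)\le K,\qquad \delta\ge T/K. \tag{4}
$$

The last condition says that the critical ratio, which is $\delta/T$, does not vanish. Random volatilities independent of the $\mathbf z_t$ are covered by conditioning on their path. For example, the middle condition holds almost surely, for large $T$, for multivariate Student returns with more than one degree of freedom.

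Positive constants $c,C$ depend only on $K$. An event is *negligible* if its probability is $O(T^{-j})$ for every $j$, uniformly over all models satisfying (4). We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

We use five known facts. In them $G_j$ is a $T\times j$ standard Gaussian matrix.

- **(F1)** A 1-Lipschitz function of $g$ has variance at most 1. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- **(F2)** [11] If $S$ is a closed set of unit vectors and $\mathbb E\max_{u\in S}g\cdot u\le\sqrt j-1-t$ with $t\ge0$, then $S$ meets $\ker G_j^\top$ with probability at most $e^{-t^2/2}$.
- **(F3)** [9, Thm. 7.1] Let $\mathcal D$ be a pointed closed convex cone and $t=\sqrt{\delta(\mathcal D)}-\sqrt j$. Except with probability $Ce^{-ct^2}$, the cone $\mathcal D\cap\ker G_j^\top$ is nontrivial if $t>0$ and trivial if $t<0$.
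- **(F4)** [15, 16] For polyhedral $\mathcal C$, let $V$ be the dimension of the face containing $\Pi g$ in its relative interior. Given $V$, the variables $\|\Pi g\|^2$ and $\|g-\Pi g\|^2$ are independent, with laws $\chi^2_V$ and $\chi^2_{T-V}$. In particular $\mathbb EV=\delta$ and $\operatorname{Var}V=\sigma^2$. The corresponding face dimension for $\mathcal C\cap\ker G_j^\top$, averaged over $G_j$, has the law of $(V-j)_+$.
- **(F5)** [10, Thm. 1.1] One has $\sigma^2\le2\delta$. If $\delta\to\infty$ and $\sigma^2/\delta$ stays away from zero, then $(V-\delta)/\sigma$ converges in law to $\mathcal N(0,1)$.

**Lemma 1.** *The problem is feasible if and only if $Q$ meets $\ker G^\top$, and then*

$$
\lambda=\max\{\xi\cdot p:\ p\in Q,\ G^\top p=0\}. \tag{5}
$$

*Almost surely on this event, the optimal $\theta$ and $p$ exist and are unique. If polytopes $\mathcal P_i$ increase to a dense subset of $\mathcal P$, then their $\delta,\sigma,\mu$ converge to those of $\mathcal P$, and so do $N_*,\lambda,q_0$, almost surely.*

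*Proof.* The function $\Lambda(h)=\max\{\xi\cdot p:p\in Q,\ G^\top p=h\}$ is concave on the compact convex set $G^\top Q$. The cost in (2) is $\max_h[\Lambda(h)+h\cdot\theta]$. Separation and the minimax theorem give the first claim. The optimal $\theta$ are the negatives of the supergradients of $\Lambda$ at $0$.

Replacing $G$ by $G+oa^\top$ translates $\Lambda$ by $a$. So, given $\xi$ and the part of $G$ orthogonal to $o$, the position of the origin relative to $\Lambda$ has a density. Almost surely, therefore, the origin is not on the boundary of $G^\top Q$, and if it is inside then $\Lambda$ is differentiable there. This gives existence and uniqueness of $\theta$. The support function (5) is differentiable at almost every $\xi$, so $p$ is unique.

For the approximating polytopes, $\Lambda_i\to\Lambda$ on the interior of $G^\top Q$. Their supergradients at $0$ thus converge to $\nabla\Lambda(0)$ [17, Thm. 24.5]. Finally $\Pi_ig\to\Pi g$, with $\|\Pi_ig\|\le\|g\|$. ∎

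**Lemma 2.** *Under (4), $c\sqrt T\le\mu\le\|o\|\le C\sqrt T$ and $cT\le\sigma^2\le2T$. Every unit vector $u\in\mathcal C$ satisfies $o\cdot u\ge c/T$.*

*Proof.* The upper bounds follow from (3), (4) and (F5). Every $p\in\mathcal C$ has the form $B^\top p'$ with $p'\ge0$, and $o\cdot p=\sum_tp'_t/s_t$. Since $s_t\le KT$, the last claim follows.

Take $p=\Pi g$ and $g'=Bg$. For any $R>0$,

$$
\|p\|^2=g'\cdot p'\le R\,(o\cdot p)+K\|p\|\Big(\sum_t g_t'^2\,1_{\{s_tg'_t>R\}}\Big)^{1/2}.
$$

The last sum has mean at most $\sum_ts_t\mathbb E|g_t'|^3/R\le2K^4T/R$. With $R=8K^7$, Cauchy–Schwarz gives $\delta\le R\,\mathbb E(o\cdot p)+\delta/2$. Hence $\mu\ge c\sqrt T$, and also $\|\mathbb E\Pi g\|^2\ge cT$.

For the lower bound on $\sigma$ (compare [10]) we may take $\mathcal C$ polyhedral. By (F4), $\sigma^2=-\operatorname{Cov}(\|\Pi g\|^2,\|g-\Pi g\|^2)$. Let $g_r$ be a copy of $g$ with correlation $r$. The Gaussian covariance identity gives

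$$
\sigma^2=4\int_0^1\mathbb E\big[\Pi g\cdot(\Pi g_r-g_r)\big]\,dr .
$$

The integrand is nonnegative, because $g_r-\Pi g_r$ lies in the polar cone $\mathcal C^\circ$. It is also at least $\|\mathbb E\Pi g\|^2-r\delta$. Thus $\sigma^2\ge2\|\mathbb E\Pi g\|^4/\delta\ge cT$. ∎

## III. The geometric approach

In this section $\rho$ is polyhedral, and (4) is not needed.

To a unit vector $u\in\mathcal C$ we attach the vector $m=o/(o\cdot u)$. Let $m_F$ be the orthogonal projection of $m$ onto the linear span of the smallest face of $\mathcal C$ containing $u$. Since $m_F\cdot u=1$, we can define $k\ge0$ by $1+k^2=\|m_F\|^2$. Note that $k\le\|m\|$.

We describe the optimum $(\theta,p)$ by $\tau$ and by

$$
u=\frac p{\|p\|},\qquad b=u\cdot\ell,\qquad \nu=\ell-bm,\qquad\text{where}\quad \ell=\frac{\xi+G\theta}{\sqrt{q_0}} .
$$

These variables determine $\lambda=b\sqrt{q_0}/(o\cdot u)$. By rotation invariance, the direction of $\theta$ is uniform and independent of them.

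We write $\mathbb E_g$ for an average in which the same letters denote functions of one Gaussian vector, namely $u=\Pi g/\|\Pi g\|$ and $\nu=g-\Pi g$.

**Theorem 1 (exact law).** *Let $\rho$ be polyhedral, let the returns follow (1), and let $2\le N\le T$. For every nonnegative measurable $f=f(\tau,b,u,\nu)$,*

$$
\begin{aligned}
\mathbb E[f;\ \text{feasible}]={}&d\sqrt{\frac2\pi}\int_0^\infty d\tau\int_{-\infty}^\infty db\ \frac{\tau^{d-1}e^{-b^2\tau^2/2}}{(1+\tau^2)^{N/2}}\\
&\times\mathbb E_g\Big[f\,\Big(1+\frac{b^2\tau^2k^2}{d}\Big)e^{-b\,\nu\cdot m-b^2\|m\|^2/2};\ V=N\Big].
\end{aligned}\tag{6}
$$

*Proof.* Almost surely $\ker G^\top$ misses every face of $Q$ of dimension less than $d$. The unique optimum $p$ is a vertex of $Q\cap\ker G^\top$. It therefore lies in the relative interior of a face of dimension exactly $d$. We compute the contribution of one such face $F$.

Decompose $\mathbb R^T=U\oplus\mathbb Re\oplus U'$ orthogonally. Here $U$ is the direction space of $F$, and $e$ is the unit vector pointing to the nearest point of the affine hull of $F$. Note that $o\perp U$. Write $M$, $h^\top$, $G'$ for the corresponding blocks of $G$, and $\xi_U,\xi_e,\xi'$ for those of $\xi$. The $d\times d$ matrix $M$ is almost surely invertible.

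The candidate optimum on $F$ has $p\propto e+\kappa$ with $\kappa\in U$. The conditions $G^\top p=0$ and $\xi+G\theta\perp U$ determine $\kappa$ and $\theta$. Setting $z=\xi_e+h\cdot\theta$, we have

$$
h=-M^\top\kappa,\qquad \xi_U=-M\theta,\qquad \xi_e=z+\kappa^\top M\theta .
$$

At fixed $M$ this change of variables has Jacobian $(\det M)^2$. So $(\kappa,\theta,z)$ has density

$$
(2\pi)^{-d-1/2}\,\mathbb E_M\Big[(\det M)^2\exp\Big(-\tfrac12\|M^\top\kappa\|^2-\tfrac12\|M\theta\|^2-\tfrac12(z+\kappa^\top M\theta)^2\Big)\Big].
$$

Here $\|\kappa\|=k$ and $z=b\sqrt J$, where $J=(1+k^2)(1+\tau^2)$.

Rotate $\kappa$ and $\theta$ onto the first coordinate axes. Multiply the first row of $M$ by $\sqrt{1+k^2}$ and its first column by $\sqrt{1+\tau^2}$. Under the Gaussian weight above, the resulting matrix has independent entries of unit variance. All are centered except the first, whose mean is $-bk\tau$. Its squared determinant therefore has mean $d!+(bk\tau)^2(d-1)!$.

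The rescaling contributes a factor $J^{-d/2-1}$. Completing the square leaves the exponent $-b^2(1+k^2+\tau^2)/2$. Using $dz=\sqrt J\,db$, we find that $(\kappa,\theta,b)$ has density

$$
(2\pi)^{-d-1/2}\,d!\,J^{-N/2}\Big(1+\frac{b^2\tau^2k^2}{d}\Big)e^{-b^2(1+k^2+\tau^2)/2}. \tag{7}
$$

The component $\ell'=(\xi'+G'\theta)/\sqrt{q_0}$ of $\ell$ is standard Gaussian in $U'$, independently of these variables. The vector $\nu$ is a translate of $\ell'$ within $U'$, and

$$
b^2(1+k^2)+\|\ell'\|^2=\|\ell\|^2=\|\nu\|^2+2b\,\nu\cdot m+b^2\|m\|^2 .
$$

The scalar product with $m$ is constant on $Q$. Hence the candidate is optimal exactly when $u\in\operatorname{cone}F$ and $\nu\in\mathcal C^\circ\cap U'$.

Now $(1+k^2)^{-N/2}d\kappa$ is the surface measure of $u$ on the unit sphere $S^d$ of $U\oplus\mathbb Re$. Consider the uniform probability on this sphere, restricted to $\operatorname{cone}F$, times the Gaussian law on $U'$, restricted to $\mathcal C^\circ$. This product is the law of $(\Pi g/\|\Pi g\|,\,g-\Pi g)$ on the event that $\Pi g$ lies in the relative interior of $\operatorname{cone}F$. Summing over $F$ produces the event $V=N$. Finally, pass to polar coordinates in $\theta$ and use $|S^d|\,|S^{d-1}|=2(2\pi)^d/(d-1)!$. ∎

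Substitute $b=y/\tau$ in (6). By dominated convergence, the density of $\tau$ is asymptotic to $2\tau^{-3}\,\mathbb E_g[d+k^2;V=N]$ as $\tau\to\infty$. Thus

$$
\lim_{z\to\infty}z\,\mathbb P(\text{feasible},\ q_0>z)=\mathbb E_g[d+k^2;\ V=N]. \tag{8}
$$

By (6), the right side is positive whenever feasibility has positive probability. So **for every polyhedral coherent measure, at every finite size, the average of $q_0$ over feasible samples is infinite.** The finite value given by the replica method must be read as a typical value.

The expectation in (6) depends on $\tau$ only through a quadratic polynomial. This yields a relation that holds throughout the feasible phase and does not involve the risk measure.

**Lemma 3.** *Let $X=N/q_0$ and $y=b\tau$. For $t\ge1$,*

$$
\mathbb P\big(\text{feasible},\ \big||y|-\sqrt X\big|>t\big)\le4\sqrt{N+1}\;e^{-t^2/4}.
$$

*Proof.* Condition on $(b,u,\nu)$, with $b\ne0$. By (6), the law of $\log\tau$ is a mixture of two laws, with densities proportional to $\tau^{N\pm1}(1+\tau^2)^{-N/2}e^{-b^2\tau^2/2}$. It suffices to treat each of them.

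Put $D=|y|-\sqrt X$ and $S=|y|+\sqrt X\ge|D|$. With respect to $\log\tau$, the logarithmic derivative of the density is $\pm1-DS$, and $0\le D'\le S$.

Integration by parts gives $\mathbb E(DS)=\pm1$. Hence $\mathbb Ey^2\le N+1$ and $\mathbb ES\le2\sqrt{N+1}$. For $j\ge1$ it gives

$$
\mathbb E(D^{2j}S)=(2j-1)\,\mathbb E(D^{2j-2}D')\pm\mathbb ED^{2j-1}\le2j\,\mathbb E(D^{2j-2}S).
$$

Summing the exponential series, we get $\mathbb E(|D|e^{D^2/4})\le2\,\mathbb ES$. Markov's inequality completes the proof. ∎

## IV. The critical region

We return to an arbitrary coherent risk measure.

**Theorem 2 (the divergence in a single sample).** *Assume (1) and (4). Outside a negligible event, $|N_*-\delta|\le C\sqrt T\log T$, and for all $N$ such that $n=N_*-N$ lies in $[0,cT]$,*

$$
\Big|\sqrt{N/q_0}-\sqrt n\Big|+\big|\mu\lambda-\sqrt n\big|\le C\Big(\log T+\frac n{\sqrt T}\Big). \tag{9}
$$

*In particular, for $\log^2T\ll n\ll T$,*

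$$
q_0=(1+o(1))\,\frac N{N_*-N},\qquad \lambda=(1+o(1))\,\frac{\sqrt{N_*-N}}{\mu}.
$$

*Proof.* Our bounds are uniform, so by Lemma 1 we may take $\rho$ polyhedral. We discard negligible events as we go, for all $N\le T$ at once. Let $\mathcal D=\mathcal C\cap\ker G^\top$.

*The distance to the critical point.* Condition on $G$, with $\mathcal D\ne\{0\}$. Then $n$ is the largest number of further Gaussian columns whose kernel meets $\mathcal D$ nontrivially. By (F3), $\sqrt n=\sqrt{\delta(\mathcal D)}+O(\log T)$. Since $\xi$ is independent of $G$, (F1) gives the same estimate for $\|\Pi_{\mathcal D}\xi\|$. Hence

$$
\|\Pi_{\mathcal D}\xi\|=\sqrt n+O(\log T). \tag{10}
$$

The case $N=1$, where $\mathcal D=\mathcal C$, gives the bound on $N_*$. For $c$ small we therefore have $N\ge\delta/2$ in the range of the theorem.

*The cone $\mathcal D$ is thin in the direction $o$.* Define $\eta>0$ by

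$$
\tfrac14\sqrt\delta\,\eta^2=(\sqrt\delta-\sqrt d)_++\log T+2 .
$$

Let $S$ be the set of unit vectors $u'\in\mathcal C$ with $|o\cdot u'-\mu|\ge\eta\|o\|$. Put $\bar p=\Pi g/\sqrt\delta$ and $\epsilon=(o\cdot\bar p-\mu)/\|o\|$. By (F1), $\mathbb E\epsilon^2\le1/\delta$. For $u'\in S$ we have $\|u'-\bar p\|^2\ge\eta^2/2-\epsilon^2$, and

$$
g\cdot u'\le\Pi g\cdot u'=\tfrac12\sqrt\delta\,\big(1+\|\bar p\|^2-\|u'-\bar p\|^2\big).
$$

It follows that $\mathbb E\max_Sg\cdot u'\le\sqrt d-1-\log T$. By (F2),

$$
|o\cdot u'-\mu|\le\eta\|o\|\qquad\text{for every unit vector }u'\in\mathcal D. \tag{11}
$$

Moreover $\eta^2\le C(n+\sqrt T\log T)/T$. For $c$ small, Lemma 2 then gives $\eta\|o\|\le\mu/3$.

*The in-sample risk.* By (5), $\lambda$ is the maximum of $\xi\cdot u'/(o\cdot u')$ over unit vectors $u'\in\mathcal D$. Let $H=\xi\cdot u=\lambda\,(o\cdot u)$.

If $\Pi_{\mathcal D}\xi\neq0$, take $u'$ along this vector. By (11), $H>0$ and

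$$
(1-C\eta)\|\Pi_{\mathcal D}\xi\|\le H\le\|\Pi_{\mathcal D}\xi\|.
$$

If $\Pi_{\mathcal D}\xi=0$, then $H\le0$. In this case take for $u'$ any unit vector of $\mathcal D$ chosen as a function of $G$. It satisfies $\xi\cdot u'\ge-\log T$, so $H\ge-2\log T$.

Since $\eta\sqrt n\le C(\log T+n/\sqrt T)$, equation (10) gives in both cases

$$
H=\sqrt n+O\big(\log T+n/\sqrt T\big).
$$

By (11), $\mu\lambda=H(1+O(\eta))$, and so $\mu\lambda$ satisfies the same estimate.

*The estimation error.* Because $G^\top u=0$, we have $H=b\sqrt{q_0}$ and $y=H\sqrt{1-1/q_0}$. Lemma 3 gives $\sqrt X=|y|+O(\log T)$. Finally,

$$
0\le|H|-|y|\le|H|\sqrt{X/N}\le C(n+\log^2T)/\sqrt T .
$$

This proves (9). ∎

For the variance, with independent identically distributed Gaussian returns, the critical size is $T$ and $q_0\simeq T/(T-N)$ [3]. Theorem 2 says that near its transition a coherent measure behaves like the variance estimated from $N_*$ days. The difference is that $N_*$ is random, and averaging over it produces the scaling function.

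**Theorem 3 (the scaling function).** *Assume (1) and (4). Let $T\to\infty$ with $x=(\delta-N)/\sigma$ bounded. Then, uniformly in $t\in(0,\infty)$,*

$$
\mathbb P\Big(\text{feasible},\ q_0\ge\frac N{\sigma t}\Big)=(1+o(1))\,\big[\Phi(x)-\Phi(x-t)\big]. \tag{12}
$$

*In particular $\mathbb P(\text{feasible})=\Phi(x)+o(1)$. For $0<\gamma<1$,*

$$
\mathbb E[q_0^{\gamma}\mid\text{feasible}]=(1+o(1))\Big(\frac N\sigma\Big)^{\gamma}\frac1{\Phi(x)}\int_0^\infty t^{-\gamma}\varphi(x-t)\,dt, \tag{13}
$$

*and for $\gamma\ge1$ this moment is infinite for all large $T$.*

The proof of (12) is in Appendix A. The error there is relative, and $t$ may tend to zero arbitrarily fast. The other claims follow by letting $t\to\infty$, and by integrating (12) against $\gamma t^{-\gamma-1}dt$. By Lemma 2, $N/\sigma$ is of order $\sqrt N$. The mean of $\sqrt{q_0}$ in the critical window is therefore of order $N^{1/4}$.

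For ES the constants are explicit. Let $Z$ be standard normal and $\Psi(z)=\mathbb E(Z-z)_+$.

**Proposition 4.** *Let $s_t=1$ and $B=I$, and let $\rho$ be ES at a fixed level $\beta\in(0,1)$. The equations*

$$
\Psi(z_-)-\Psi(z_+)=(1-\beta)(z_+-z_-),\qquad \Psi(z_+)=-(1-\beta)z_- \tag{14}
$$

*have a unique solution with $z_-<z_+$. Put*

$$
r_\beta=\Phi(z_+)-\Phi(z_-),\qquad v_\beta=\operatorname{Var}\big[(Z-z_-)_+^2-(Z-z_+)_+^2\big]-2r_\beta .
$$

*Then $v_\beta>0$, $\delta=r_\beta T+o(\sqrt T)$ and $\sigma^2=v_\beta T+o(T)$. Theorems 2 and 3 therefore apply, with $x=\sqrt{T/v_\beta}\,(r_\beta-N/T)+o(1)$ in the critical window.*

The proof is in Appendix B, where we also check that $r_\beta$ is the replica line of [4]. The exponent left open there is thus $\alpha(\beta)=1/2$ for every $\beta\in(0,1)$. Numerically, $(r_\beta,v_\beta)$ is about $(0.463,\,0.32)$ at $\beta=0.7$ and $(0.494,\,0.27)$ at $\beta=0.8$.

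## V. Conclusions

For centered Gaussian returns satisfying (4), all coherent risk measures have the same critical behavior. The choice of measure fixes the center $\delta$ of the transition, its width $\sigma$ and the scale $1/\mu$ of the in-sample risk. The exponents, the amplitude of the divergence of $q_0$ and the scaling function do not depend on it.

The rounding of the transition at finite size comes from fluctuations of $N_*$, which are of order $\sqrt T$. Within one sample the divergence persists down to a distance of order $\log^2T$ from $N_*$. This matters for simulations: an average of $\sqrt{q_0}$ over feasible samples converges, but an average of $q_0$ does not.

We have not treated nonzero expected returns, constraints on short selling, or returns that are not conditionally Gaussian. The proof of Theorem 1 uses the Gaussian density in an essential way, and we do not know whether (12) holds for independent non-Gaussian assets.

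## Appendix A: The scaling function

We prove (12) for an arbitrary sequence of polyhedral measures. The error is then uniform over such measures, and Lemma 1 extends the result to all coherent ones. Constants may now depend on the bound on $|x|$. Set $X=0$ on infeasible samples.

**Step 1: a coupling.** Here $\sqrt\delta-\sqrt d=O(1)$. Hence $\eta=o(1)$, and $n\le C\sqrt T\log T$ outside a negligible event. By (9) and (10), $\sqrt X=\|\Pi_{\mathcal D}\xi\|+O(\log T)$; on infeasible samples both sides vanish. By (F4), $\|\Pi_{\mathcal D}\xi\|^2$ has the law $\chi^2_{(V-d)_+}$. Using (F1), we can therefore couple $X$ and $V$ so that, outside a negligible event,

$$
|X-(V-d)_+|\le T^{1/3}. \tag{A1}
$$

Together with (F5), this gives the law of $X$ on the scale $\sqrt T$. It remains to control small values of $X$.

**Step 2: the density of $X$.** Use the variables $a=\sqrt d/\tau$ and $y=b\tau$, so that $b=ay/\sqrt d$ and $X=Na^2/(d+a^2)$. By (6), the density of $(a,y)$ is

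$$
\sqrt{\frac2\pi}\,a\Big(1+\frac{a^2}d\Big)^{-N/2}e^{-y^2/2}\;\mathbb E_g\Big[\Big(1+\frac{k^2y^2}d\Big)e^{-b\,\nu\cdot m-b^2\|m\|^2/2};\ V=N\Big]. \tag{A2}
$$

Fix $R\ge1$ and consider $0<X\le R\sqrt T$. In this range $a^2=X(1+O(T^{-1/2}))$ and $dX=(1+o(1))\,2a\,da$.

Outside a negligible event, $|o\cdot u-\mu|\le\eta\|o\|$ by (11). Also $|y-a|\le6\log T$, by Lemma 3 and the bound $y\ge-2\log T$ from the proof of Theorem 2. We restrict (A2) accordingly. Then

$$
b=\frac X{\sqrt d}+O(T^{-1/4}\log T)=O(1),\qquad \|m\|^2=M_0+o(1),\qquad \frac{k^2y^2}d=o(1),
$$

where $M_0=\|o\|^2/\mu^2$ is deterministic and bounded.

Put $W=\nu\cdot m+\sqrt d$. Under $\mathbb E_g$ we have $W=g\cdot m-\|\Pi g\|+\sqrt d$, so on the restricted set

$$
|W|\le C\,\frac{|g\cdot o|}{\|o\|}+\big|\|\Pi g\|-\sqrt d\big| .
$$

By (F1) the right side has Gaussian tails, uniformly in $T$. We also have

$$
-b\,\nu\cdot m=ay-bW,\qquad \Big(1+\frac{a^2}d\Big)^{-N/2}=\exp\Big(-\frac{a^2}2+\frac{a^4}{4d}+o(1)\Big).
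$$

The terms $-a^2/2+ay-y^2/2$ combine into $-(a-y)^2/2$, and the remaining factors are at most $Ce^{C|W|}$. So the part of (A2) with $|W|>\log T$ has negligible mass.

Let $\mathcal G=\{|o\cdot u-\mu|\le\eta\|o\|,\ |W|\le\log T\}$, and integrate over $y$. After a negligible event is removed, $X$ has density $(1+o(1))\,f(X/\sqrt d)$, uniformly on $(0,R\sqrt T]$, where

$$
f(b)=e^{b^2/4-M_0b^2/2}\,h(b),\qquad h(b)=\mathbb E_g\big[e^{-bW};\ V=N,\ \mathcal G\big]. \tag{A3}
$$

The function $h$ is nonnegative and convex, and $|h'|\le h\log T$.

**Step 3: the limit of $f$ for $b>0$.** Pass to a subsequence along which $x$, $M_0$ and $\omega=\sqrt d/\sigma$ converge. By (A1) and (F5), the measures $\sigma f(b)\,db$ converge weakly to $\varphi(x-\omega b)\,db$ on compact intervals of $(0,\infty)$.

The nonnegative convex functions $\sigma h$ thus have locally bounded integrals. They are therefore locally bounded and locally equi-Lipschitz. Consequently

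$$
\sigma f(b)-\varphi(x-\omega b)\to0 \tag{A4}
$$

locally uniformly on $(0,\infty)$. The subsequence was arbitrary, so (A4) holds along the full sequence.

**Step 4: the endpoint $b=0$.** Let $j=\delta+O(\sqrt T)$ and $l=(1+o(1))T^{2/5}$. Apply (A1) and (A4) to the problem with $\lfloor j-\sqrt T\rfloor$ assets. For that problem, values of $V$ near $j$ correspond to values of $b$ bounded away from zero. We obtain

$$
\mathbb P(j<V\le j+l)=(1+o(1))\,\frac l\sigma\,\varphi\Big(\frac{\delta-j}\sigma\Big).
$$

Return to $N$ assets. This estimate and (A1) give

$$
\mathbb P\big(T^{2/5}<X\le2T^{2/5}\big)=(1+o(1))\,T^{2/5}\varphi(x)/\sigma .
$$

Because $|h'|\le h\log T$, the function $f$ is constant up to a factor $1+o(1)$ on $[0,2T^{2/5}/\sqrt d]$. Hence (A4) also holds at $b=0$.

Convex functions that converge pointwise to a continuous function on a closed interval converge uniformly there. So (A4) is uniform on bounded subsets of $[0,\infty)$. By (F1), the complement of $\mathcal G$ is negligible under $\mathbb E_g$. Evaluating (A3) at zero therefore also gives

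$$
\mathbb P(V=N)=(1+o(1))\,\varphi(x)/\sigma. \tag{A5}
$$

Integrating the density proves (12) for $T^{-4}\le\sigma t\le\sqrt T$. In this range the right side of (12) is at least $cT^{-9/2}$, so the events we removed do not matter. For $\sigma t>\sqrt T$ the right side is bounded below, and (A1) and (F5) supply the remaining mass with a uniform error $o(1)$.

**Step 5: the far tail.** For $X\le T^{-4}$ we use (A2) without discarding anything. By Lemma 2, $\|m\|\le CT^{3/2}$ always. Thus

$$
\epsilon_1=\frac{a^2\|m\|^2}d\le\frac C{T^2},\qquad \epsilon_2=\frac{a\,\nu\cdot m}{\sqrt d},\qquad |\epsilon_2|\le\frac{C\|g\|}T .
$$

The integral over $y$ is $I=\int(1+k^2y^2/d)\,e^{-(1+\epsilon_1)y^2/2-\epsilon_2y}\,dy$, and

$$
(1+\epsilon_1)^{-1/2}\le\frac I{\sqrt{2\pi}}\le e^{\epsilon_2^2/2}\Big(1+\frac{k^2(1+\epsilon_2^2)}d\Big).
$$

Both bounds are $1+o(1)$ on $\mathcal G\cap\{\|g\|\le2\sqrt T\}$. The complement of this event is negligible, and the upper bound has a polynomially bounded second moment. By Cauchy–Schwarz and (A5), the density of $X$ is $(1+o(1))\varphi(x)/\sigma$, uniformly on $(0,T^{-4}]$. This completes the proof of (12). ∎

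## Appendix B: The constants for expected shortfall

The function $z+\Psi(z)/(1-\beta)$ is strictly convex and tends to infinity at both ends. Its minimum is positive and is attained at $\Phi^{-1}(\beta)$. The first equation in (14) says that it takes equal values at $z_-$ and $z_+$. This makes $z_-$ a decreasing function of $z_+>\Phi^{-1}(\beta)$. Then $z_-+\Psi(z_+)/(1-\beta)$ decreases strictly from a positive value to $-\infty$. So (14) has a unique solution.

Put $\Delta=z_+-z_-$ and

$$
p(z)=\min\{(z-z_-)_+,\Delta\},\qquad F(z)=p(z)^2+2\Delta\big[(z-z_+)_++(1-\beta)z_-\big].
$$

Up to a constant, $F(z)=(z-z_-)_+^2-(z-z_+)_+^2$. By (14), $\mathbb Ep(Z)=(1-\beta)\Delta$ and

$$
\mathbb E\big[p(Z)(Z-p(Z))\big]=\Delta\big[(1-\beta)z_-+\Psi(z_+)\big]=0 .
$$

Gaussian integration by parts then gives $\mathbb EF(Z)=\mathbb Ep(Z)^2=\mathbb E[Zp(Z)]=r_\beta$.

We claim that

$$
\|\Pi g\|^2=\sum_tF(g_t)+O_{\mathbb P}(1). \tag{B1}
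$$

Let $p_t=p(g_t)$ and $L=g-p$. Then $\sum_tp_t=(1-\beta)\Delta T+O_{\mathbb P}(\sqrt T)$.

For the upper bound, note that

$$
\rho(L)\le\epsilon:=z_-+\frac1{(1-\beta)T}\sum_t(g_t-z_+)_+=O_{\mathbb P}(T^{-1/2}).
$$

So $L-\epsilon\mathbf 1\in\mathcal C^\circ$. Since $\|\Pi g\|$ is the distance from $g$ to $\mathcal C^\circ$,

$$
\|\Pi g\|^2\le\|p+\epsilon\mathbf 1\|^2=\sum_tF(g_t)+O_{\mathbb P}(1).
$$

For the lower bound, put $\tilde p_t=p_t+\epsilon'p_t(\Delta-p_t)$, with $\epsilon'=O_{\mathbb P}(T^{-1/2})$ chosen so that $\sum_t\tilde p_t=(1-\beta)\Delta T$. With probability tending to one, $0\le\tilde p_t\le\Delta$ for all $t$, and then $\tilde p\in\mathcal C$. We have $L_t=z_-$ wherever $\tilde p_t\ne p_t$. Therefore

$$
\|\Pi g\|^2\ge2\tilde p\cdot g-\|\tilde p\|^2=\sum_tF(g_t)-\|\tilde p-p\|^2 .
$$

The last term is $O_{\mathbb P}(1)$, which proves (B1).

By (F1), $(\|\Pi g\|^2-\delta)/\sqrt T$ has a bounded fourth moment. The central limit theorem applied to (B1) thus gives $\delta=r_\beta T+o(\sqrt T)$ and $\operatorname{Var}\|\Pi g\|^2=T\operatorname{Var}F(Z)+o(T)$. The formula for $\sigma^2$ follows from (3), and Lemma 2 gives $v_\beta>0$. ∎

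To compare with [4], set the rescaled variables $(v,q_0)$ of that paper equal to $(z_-/\Delta,\ \Delta^{-2})$, with $\Delta$ as above. Its two saddle point equations become $\mathbb Ep(Z)=(1-\beta)\Delta$ and $\mathbb E[Zp(Z)]=N/T$. Its boundary condition becomes $\mathbb Ep(Z)^2=N/T$. Together these are (14) with $N/T=r_\beta$.
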